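# First-Order Training of Support Vector Machines up to the Optimal Cluster Radius and Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

An iterative method that trains a classifier can stop as soon as the points that matter are labeled correctly. Hough and Vavasis gave such a stopping condition for a perturbed support vector machine (SVM). They proved it correct for noisy data drawn from two clusters of radius $\rho$ with centers $2\bar\sigma$ apart, assuming at least 79 samples and an inequality that forces $\rho<\bar\sigma/5$. We first remove the sample-size assumption for their algorithm and replace the inequality by a weaker one that is asymptotically sharp. We then determine the limits of the task itself. A convex program of SVM type, solved by a first-order method with a computable stopping condition, separates the clusters whenever $\rho<\bar\sigma/2$ and the noisy points, wherever they lie, form a minority of each class. Neither threshold can be improved by a method that is not told where the clusters are. The running time is polynomial, and a randomized version has a cost independent of the number of samples.

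## 1 Introduction

Training a support vector machine means solving a convex program, but the purpose of training is to obtain correct labels. These can appear long before the program is solved accurately. It is therefore natural to ask for a computable test that detects them, and for the class of datasets on which such a test can be trusted.

Hough and Vavasis (2025) study this question when each class consists of a cluster of *well-classified* points together with some noisy points. The clusters have radius $\rho$, their centers are $2\bar\sigma$ apart, and at most a fraction $\nu$ of the $n$ points is noisy. Their algorithm applies FISTA to a perturbed SVM dual and stops when one dual coordinate is provably below its upper bound. Their main result, Theorem 9, states that the returned hyperplane then separates all well-classified points, provided $n\ge79$ and an explicit quantity $K$ is less than $1/2$. The condition on $K$ forces $\rho<\bar\sigma/5$. For $\bar\sigma=1$ and $\rho=0.1$, it forces $\nu<0.016$.

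We strengthen this theorem in two ways. For the same algorithm, we show that no lower bound on $n$ is needed and that much more noise is tolerated. For a different convex program, we obtain the same conclusion whenever $\rho<\bar\sigma/2$ and each cluster contains a strict majority of its class. These two conditions are best possible.

The value $\bar\sigma/2$ has a simple source. Below it, the perpendicular bisector of two well-classified points from opposite classes separates the clusters. The difficulty is that we do not know which points are well classified. Many different pairs of balls may be consistent with the data, and one hyperplane must serve them all. Even finding the smallest ball that contains a prescribed number of points is strongly NP-hard (Shenmaier, 2015). Our program therefore does not locate the clusters. It uses a convex relaxation that retains one consequence of the fact that any two majorities intersect.

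**Related work.** Baghal et al. (2020) analyze a termination test for stochastic gradient descent on Gaussian data. Safe screening (Ogawa et al., 2013) certifies dual coordinates in order to shrink the optimization problem.

Talwar (2020) uses first-order optimality conditions to show that norm-constrained hinge loss minimization labels the inliers correctly. His argument needs a well-populated slab around each point, with half-width at most half the margin. Taking a whole cluster as that slab again requires $\rho\le\bar\sigma/5$. Shen (2025) reweights the hinge loss to tolerate a constant rate of malicious noise under distributional assumptions. Our analysis in Section 3 also works from optimality conditions.

Another approach is to estimate the centers robustly. If a fraction $\eta$ of a class is noisy, its geometric median lies within $f\rho$ of the center, where $f=(1-\eta)/\sqrt{1-2\eta}$ (Minsker, 2015). The bisector of the two medians then succeeds for $\rho<\bar\sigma/(1+f)$. This bound is below $\bar\sigma/2$ for every $\eta>0$ and tends to zero as $\eta\to1/2$.

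Our relaxation uses the majority formulas of Valiant (1984) and Kozachinskiy and Podolskii (2020). The idea of turning a Boolean formula into a convex set by intersections and convex hulls comes from Fiorini et al. (2021), who build on Balas (1998) and Hrubeš (2012). The induction in Lemma 5 is modeled on the game of Karchmer and Wigderson (1990). What we add is that such a relaxation preserves a bilinear inequality between balls, and that this inequality yields separation at the optimal radius.

**Outline.** Section 2 recalls the perturbed SVM and proves a guarantee for arbitrary data. Section 3 treats the two-cluster model and shows where that SVM fails. Section 4 gives the new program, its stopping condition, its complexity, and the matching lower bounds. Routine proofs are in the appendix.

**Contributions.**

- Theorem 2 contains Theorem 9 of Hough and Vavasis and holds for every $n$. In the example above it allows $\nu=0.1$ for large $n$. Proposition 3 shows that it is asymptotically sharp.
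- Theorem 8, our main result, covers all $\rho<\bar\sigma/2$ and any minority of arbitrarily placed noise, including every $\nu<1/3$ in their model. Theorem 10 shows that both thresholds are optimal.
- Corollary 9 shows that their one-point test is valid throughout this optimal region after screening the data and choosing the penalty from it.

## 2 Support vector machines

### 2.1 The perturbed dual and its stopping condition

Let the classes be $c_1,\dots,c_j$ and $d_1,\dots,d_l$ in $\mathbb R^d$, and let $n=j+l$. Write $h_1,\dots,h_n$ for the vectors $(c_i,1)$ and $-(d_i,1)$, and let $H$ be the matrix with these rows. Let $e$ be the all-ones vector. For $\gamma>0$ and $\mu=1/(2\gamma)$, the perturbed dual is

$$
\max_{r\in\Omega}\ g(r):=-\tfrac12\|H^Tr\|^2+e^Tr-\tfrac\mu2\|r\|^2,\qquad \Omega=[0,\gamma]^n. \tag{1}
$$

A point $r\in\Omega$ gives the classifier $\tilde w=(w,t)=H^Tr$ and the signed margins $\theta=H\tilde w$. Stars denote quantities at the unique maximizer. Hough and Vavasis take $\gamma=64/n$.

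Let $L=\mu+\|H\|^2$. A FISTA step from $y$ produces $r=\operatorname{proj}_\Omega(y+\nabla g(y)/L)$. Their *one-point test* stops the method if $\gamma-r_i>(L/\mu)\|y-r\|$ for some $i$.

Call $r\in\Omega$ *accepted* if

$$
\theta=e-\mu r+q-z\quad\text{for some } z\in\mathcal N_\Omega(r)\text{ and some } q \text{ with }\|q\|<\tfrac12, \tag{2}
$$

where $\mathcal N_\Omega$ is the normal cone. As they observe, the test implies (2). Indeed, take $z=\nabla g(y)+L(y-r)$ and $q=((L-\mu)I-HH^T)(y-r)$, so that $\|q\|\le L\|y-r\|<\mu\gamma$. Their test for coordinate descent also implies (2), with $q$ the minimum-norm subgradient. The maximizer is characterized by (2) with $q=0$.

Put $\alpha=r/\gamma$. The signs of the entries of $z$ give

$$
\alpha_i>0\ \Rightarrow\ \theta_i\le1-\tfrac{\alpha_i}2+q_i,\qquad
\alpha_i<1\ \Rightarrow\ \theta_i\ge1-\tfrac{\alpha_i}2+q_i. \tag{3}
$$

In particular, $\theta_i\le0$ implies $\alpha_i=1$.

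### 2.2 A guarantee without a data model

The test certifies more than the point that triggers it.

**Theorem 1.** *For arbitrary data and any accepted $r$, every point with $\theta_i^*\ge(1+\sqrt2)/4$ has $\theta_i>0$.*

*Proof.* Let $\pi_k=(\alpha_k-\alpha_k^*)(\theta_k-\theta_k^*)$. Then $\gamma\sum_k\pi_k=\|\tilde w-\tilde w^*\|^2\ge0$. By (2) and monotonicity of the normal cone of an interval,

$$
\pi_k\le q_k(\alpha_k-\alpha_k^*)-\tfrac12(\alpha_k-\alpha_k^*)^2\le\tfrac12q_k^2 .
$$

Suppose $\theta_i\le0$, so that $\alpha_i=1$. Applying (3) at the optimum gives $1-\alpha_i^*\ge(\sqrt2-1)/2$. Hence $\pi_i\le-1/8$, and $\sum_k\pi_k\le-1/8+\|q\|^2/2<0$. This is a contradiction. ∎

## 3 Termination guarantees for every sample size

### 3.1 Data model

This section uses the model of Hough and Vavasis. Let $\sigma_1,\sigma_2\in[1/2,1]$, $\bar\sigma=(\sigma_1+\sigma_2)/2$ and $0<\rho<\min(\sigma_1,\sigma_2)$. The first class has $j_0\ge n/3$ well-classified points in $B(\sigma_1e_1,\rho)$. The second has $l_0\ge n/3$ well-classified points in $B(-\sigma_2e_1,\rho)$. The remaining points are noisy. There are at most $\nu n$ of them, where $\nu>0$, and they lie in $B(\frac{\sigma_1-\sigma_2}2e_1,\bar\sigma+\rho)$.

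Set $\Gamma=\gamma n$ and

$$
V=\frac{\sqrt{1+(\sigma_1-\sigma_2)^2/4}}{\bar\sigma-\rho},\qquad
\lambda=\frac{\bar\sigma+\rho}{\bar\sigma-\rho},\qquad
k_c(s)=\frac{s\sqrt{1+(\sigma_2-\rho)^2}+2\Gamma\bar\sigma\nu}{4\Gamma(j_0/n)(\bar\sigma-\rho)} .
$$

Define $k_d(s)$ in the same way, with $\sigma_1,l_0$ in place of $\sigma_2,j_0$. The quantity in their theorem is

$$
K=\max\{k_c(\xi),k_d(\xi)\}+2\rho\xi,\qquad \xi^2=V^2+2\Gamma\nu(\lambda+\tfrac34),
$$

with $\Gamma=64$.

### 3.2 Separation at termination

The hypothesis $n\ge79$ arises from comparing the iterate with the optimum. We argue directly at the iterate. Define

$$
\chi=\min\Big\{\frac1{16},\frac1{2\sqrt{\nu n}}\Big\},\qquad
W=\frac V2+\sqrt{\frac{V^2}4+\Gamma\nu\Big(\lambda+\frac12+\chi\Big)},
$$

$$
\Phi_m(k)=\min\Big\{\sqrt m\,\Big(\frac12-k\Big),\ 1-k-\frac1{2\sqrt m}\Big\}.
$$

**Theorem 2.** *Assume the model of Section 3.1, with any $n$ and any $\gamma>0$. If*

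$$
2\rho W<\min\{\Phi_{j_0}(k_c(W)),\ \Phi_{l_0}(k_d(W))\}, \tag{4}
$$

*then every accepted $r$ gives positive margin to all well-classified points. Condition (4) holds whenever $K<1/2$.*

*Proof.* Suppose a well-classified point $i_0$ of the first class has $\theta_{i_0}\le0$. We test $\tilde w=\gamma\sum_i\alpha_ih_i$ against the two vectors used in Lemmas 6 and 7 of Hough and Vavasis.

First let $v=(e_1,-\frac{\sigma_1-\sigma_2}2)/(\bar\sigma-\rho)$, which has norm $V$. We have $v^Th_i\ge1$ for well-classified points and $v^Th_i\ge-\lambda$ for noisy ones. Consider

$$
\|\tilde w\|^2-v^T\tilde w=\gamma\sum_i\alpha_i(\theta_i-v^Th_i).
$$

By (3), the term $i_0$ of the sum is at most $-1$. Every other well-classified term is at most $\alpha_i(q_i-\alpha_i/2)\le q_i^2/2$. Every noisy term is at most $\lambda+\frac12+|q_i|$. The sum is therefore at most

$$
\nu n\Big(\lambda+\frac12\Big)+\Big[-1+\frac12\sum_{\text{well-classified}}q_i^2+\sum_{\text{noisy}}|q_i|\Big].
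$$

The bracket is at most $\nu n/16$, because $|q_i|\le4q_i^2+1/16$ and $4\|q\|^2<1$. It is also at most $\sqrt{\nu n}/2$, by Cauchy–Schwarz. Thus $\|\tilde w\|^2-V\|\tilde w\|\le\Gamma\nu(\lambda+\frac12+\chi)$, which gives $\|\tilde w\|\le W$.

Next let $u=(e_1,\sigma_2-\rho)$. Then $u^Th_i$ is at least $2(\bar\sigma-\rho)$ on the first cluster, at least $0$ on the second, and at least $-2\bar\sigma$ on noisy points. Let $\bar\alpha$ be the mean of $\alpha_i$ over the first cluster. We obtain

$$
\|u\|W\ge u^T\tilde w\ge\gamma\big(2(\bar\sigma-\rho)j_0\bar\alpha-2\bar\sigma\nu n\big),
$$

that is, $\bar\alpha/2\le k_c(W)$.

Finally let $\omega=2\rho W$. Every point of the first cluster is within $2\rho$ of point $i_0$, so its margin is at most $\omega$. For these points (3) gives

$$
1-\alpha_i\le\max\{0,\ 2\omega-1+2|q_i|\}.
$$

The mean of $2|q_i|$ over the cluster is at most $1/\sqrt{j_0}$. If $\omega\ge1/2$, averaging gives $1-\bar\alpha\le2\omega-1+1/\sqrt{j_0}$. If $\omega<1/2$, the right side is at most $4\omega|q_i|$ because $2|q_i|\le1$, and so $1-\bar\alpha\le2\omega/\sqrt{j_0}$. In both cases

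$$
\omega\ge\Phi_{j_0}(\bar\alpha/2)\ge\Phi_{j_0}(k_c(W)),
$$

which contradicts (4). For the second class, repeat the argument with $u=(e_1,-(\sigma_1-\rho))$.

For the last claim, combine $W^2=VW+\Gamma\nu(\lambda+\frac12+\chi)$ with $VW\le(V^2+W^2)/2$ to get $W\le\xi$. The functions $k_c,k_d$ are increasing, and $\Phi_m(k)\ge\frac12-k$ for $k\le\frac12$ and $m\ge1$. Hence $K<1/2$ implies (4). ∎

As an example, take $\sigma_1=\sigma_2=1$, $\Gamma=64$ and $\rho=0.1$. Then $K>1/2$ for all $\nu\ge0.016$. In contrast, for $\nu=0.1$, $j_0=l_0=0.45n$ and $n\ge10^4$, the left side of (4) is below $0.79$ and the right side is above $0.81$.

### 3.3 Limitations of the perturbed SVM

Let $\sigma_1=\sigma_2=1$, and let $\rho,\nu\to0$ and $\nu n\to\infty$ with $\Gamma\rho^2\nu$ fixed. The left side of (4) tends to $\sqrt{6\Gamma\rho^2\nu}$ and the right side tends to $1$. So in this limit Theorem 2 applies when $6\Gamma\rho^2\nu<1$. The constant $6$ is exact.

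**Proposition 3.** *Let $\sigma_1=\sigma_2=1$ and $0<\rho<1$. Let $\nu\le1/3$ be rational, and suppose $6\Gamma\rho^2\nu>1$. For arbitrarily large $n$, the model contains a planar dataset on which $r^*$ passes the one-point test and gives margin zero to a well-classified point.*

*Appendix A contains the proof.*

Tuning $\gamma$ does not overcome all such failures. On the real line, put 70% of the first class at $0.6$ and 30% at $-1.4$, and let the second class be its mirror image. This is an instance with $\bar\sigma=1$, $\rho=0.4$ and $\nu=0.3$. Here $H^Te=0$, so $r^*=\gamma e$ and $\tilde w^*=0$ for every $\gamma$. Reaching $\rho<\bar\sigma/2$ at all noise levels therefore requires a different program.

## 4 Separation up to the optimal thresholds

### 4.1 The majority model

We now assume only the following. There are unknown balls $B(a_0,\rho)$ and $B(b_0,\rho)$ inside the unit ball. The first contains more than half of the $c_i$, and the second contains more than half of the $d_i$. These points are called well classified, and all other points are arbitrary. Put

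$$
2\bar\sigma=\|a_0-b_0\|,\qquad \Delta=4\bar\sigma^2-16\rho^2,
$$

so that $\Delta>0$ exactly when $\rho<\bar\sigma/2$. Let $\tau\in(0,1]$ be such that each ball contains at least a fraction $(1+\tau)/2$ of its class.

A point outside the unit ball must be noisy, and we move it to the origin when it is read. We may thus assume that all points have norm at most $1$. After scaling by $1/2$, every instance of Section 3.1 with $\nu<1/3$ belongs to this model, with $\tau=(1-3\nu)/(1+3\nu)$.

### 4.2 A convex relaxation of the majority balls

A *tree* is a complete ternary tree of depth $D$ whose leaves are labeled by points of one class, with repetition allowed. A ball *captures* a leaf if it contains the label. It captures a larger tree if it captures at least two of the three subtrees of the root.

**Lemma 4.**

*(a) In time polynomial in $n$, one can build a tree of depth $O(\log n)$ that is captured by every ball containing a strict majority of the class.*

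*(b) Fix a ball containing at least a fraction $(1+\tau)/2$ of the class. If $2^D\ge\tau^{-2}\log(1/\delta)$, this ball captures a tree with independent uniform labels with probability at least $1-\delta/2$.*

*Appendix B contains the proof.*

We represent a ball $B(a,\rho)$ by the vector $(1,a,\rho^2-\|a\|^2/2)$. For $\zeta=(m,a,s)$ and $\zeta'=(m',a',s')$ in $\mathbb R\times\mathbb R^d\times\mathbb R$, define

$$
[\zeta,\zeta']=ms'+m's+a^Ta'.
$$

This form is bilinear, and $|[\zeta,\zeta']|\le\|\zeta\|\|\zeta'\|$. For a point $c$, let

$$
E(c)=\big\{m(1,a,s):\ 0\le m\le1,\ \ \|a-c\|^2-\tfrac12\|a\|^2\le s\le1\big\}.
$$

The lower bound on $s$ equals $\frac12\|a-2c\|^2-\|c\|^2$. Hence $E(c)$ is compact and convex, and the constraints imply $|s|\le1$ and $\|a\|\le4$. Moreover,

$$
[\zeta,\zeta']\ge0\quad\text{for all }\zeta,\zeta'\in E(c), \tag{5}
$$

because $s+s'+a^Ta'\ge\|a-c\|^2+\|a'-c\|^2-\frac12\|a-a'\|^2\ge0$.

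To each tree $T$ we attach a set $X_T$ and linear maps $P$ and $A$.

- If $T$ is a leaf labeled $c$, then $X_T=E(c)$, $P$ is the identity, and $Ax$ is the empty list.
- If $T$ has subtrees $T_1,T_2,T_3$, then $x\in X_T$ has six components $x_{ik}\in X_{T_i}$, one for each ordered pair $i\ne k$. We set $Px=\frac12\sum_{i\ne k}Px_{ik}$. The list $Ax$ consists of the six lists $Ax_{ik}$ and the three vectors $Px_{ik}-Px_{ki}$ with $i<k$.

Thus $X_T$ is a product of $6^D$ sets $E(c)$, and it contains $0$. The list $Ax$ has $3(6^D-1)/5$ vectors. We write $|Ax|$ for the sum of their norms and $\|Ax\|$ for the Euclidean norm of the whole list. Let $M=\sqrt{18}\cdot3^D$.

**Lemma 5.** *Let $T$ have depth $D$.*

*(i) If a ball $B(a,\rho)$ inside the unit ball captures $T$, then some $x\in X_T$ has $Ax=0$ and $Px=(1,a,\rho^2-\|a\|^2/2)$.*

*(ii) Every $x\in X_T$ has $\|Px\|\le M$ and $\|Ax\|\le2M$.*

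*(iii) All $x,x'\in X_T$ satisfy $[Px,Px']\ge-M(|Ax|+|Ax'|)$.*

*Proof.* We use induction on $D$. For $D=0$, the claims follow from the definition of $E(c)$ and (5).

For (i), let $T_i$ and $T_k$ be captured subtrees. Take $x_{ik}$ and $x_{ki}$ from the induction hypothesis, and set the other four components to zero.

For (ii), we have $\|Px\|\le\frac12\cdot6\cdot M/3$ and $\|Ax\|^2\le(6+3)(2M/3)^2$.

For (iii), associate with each unordered pair $p=\{i,k\}$ the quantities

$$
\zeta_p=\tfrac12(Px_{ik}+Px_{ki}),\qquad N_p=|Ax_{ik}|+|Ax_{ki}|+\|Px_{ik}-Px_{ki}\|.
$$

Then $Px=\sum_p\zeta_p$ and $|Ax|=\sum_pN_p$. Define $\zeta'_p$ and $N'_p$ from $x'$ in the same way. Any two pairs in $\{1,2,3\}$ share an element, say $p=\{i,k\}$ and $p'=\{i,k'\}$. Write

$$
[\zeta_p,\zeta'_{p'}]=[Px_{ik},Px'_{ik'}]+[\zeta_p-Px_{ik},\ \zeta'_{p'}]+[Px_{ik},\ \zeta'_{p'}-Px'_{ik'}].
$$

Both $x_{ik}$ and $x'_{ik'}$ lie in $X_{T_i}$, so the induction hypothesis bounds the first term. Part (ii) bounds the other two. Together they give

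$$
[\zeta_p,\zeta'_{p'}]\ge-\tfrac M3(N_p+N'_{p'}).
$$

Summing over the nine choices of $(p,p')$ proves (iii). ∎

### 4.3 The convex program and its stopping condition

Take trees $T_c$ and $T_d$ of depth $D$ for the two classes, and let $X=X_{T_c}\times X_{T_d}$. For $x=(x_c,x_d)\in X$, write

$$
Px_c=(m_c,a(x),s_c),\qquad Px_d=(m_d,b(x),s_d),
$$

$$
R(x)=(Ax_c,\ m_c-1,\ Ax_d,\ m_d-1).
$$

Fix a tolerance $\varepsilon\in(0,1]$ and put $\Lambda=16\cdot6^DM^2/\varepsilon$. Define the convex quadratic

$$
J(x)=\|a(x)+b(x)\|^2+4s_c+4s_d+\Lambda\|R(x)\|^2.
$$

Our program is

$$
\min_{x,x'\in X}\ F(x,x'):=4\|a(x)-b(x')\|^2+J(x)+J(x'). \tag{6}
$$

The first term is the nearest-point form of the SVM (Bennett and Bredensteiner, 2000), with candidate cluster centers in place of points in the convex hulls of the classes. The term $J$ favors pairs of balls that are small and far apart; see (8) below.

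**Lemma 6.** *For arbitrary data, $F\ge-\varepsilon$ on $X\times X$.*

*Proof.* Let primes denote quantities computed from $x'$. Expanding both sides verifies the identity

$$
4\|a-b'\|^2+\|a+b\|^2+\|a'+b'\|^2-4a^Ta'-4b^Tb'=\|a+b-2b'\|^2+\|a'+b'-2a\|^2.
$$

The right side is nonnegative, so

$$
F\ge4(s_c+s_c'+a^Ta')+4(s_d+s_d'+b^Tb')+\Lambda(\|R\|^2+\|R'\|^2).
$$

By Lemma 5(ii) and (iii),

$$
\begin{aligned}
s_c+s_c'+a^Ta'&=[Px_c,Px_c']-(m_c-1)s_c'-(m_c'-1)s_c\\
&\ge-M\big(|Ax_c|+|m_c-1|+|Ax'_c|+|m'_c-1|\big).
\end{aligned}
$$

The same bound holds for the second class. The list $R$ has at most $2\cdot6^D$ blocks, so the sum of their norms is at most $\sqrt{2\cdot6^D}\,\|R\|$. Therefore

$$
F\ge2\min_{u\ge0}\Big(\Lambda u^2-4M\sqrt{2\cdot6^D}\,u\Big)=-\frac{16\cdot6^DM^2}\Lambda=-\varepsilon.\qquad∎
$$

We solve (6) by the method of Frank and Wolfe (1956).

**Algorithm 1.** Start from $x=x'=0$. For $k=0,1,\dots$, do the following.

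1. Set $w=8(a(x)-b(x'))$.
2. Compute minimizers $y,y'$ and the values
$$
\begin{aligned}
L_c&=\min_{y\in X}\{w^Ta(y)+J(x)+\nabla J(x)^T(y-x)\},\\
L_d&=\min_{y'\in X}\{-w^Tb(y')+J(x')+\nabla J(x')^T(y'-x')\}.
\end{aligned}
$$
3. Stop and return $w$ and $t=(L_d-L_c)/2$ if
$$
L_c+L_d-\|w\|^2/16\ge-2\varepsilon. \tag{7}
$$
4. Otherwise replace $(x,x')$ by $(1-\beta_k)(x,x')+\beta_k(y,y')$, where $\beta_k=2/(k+2)$.

One iteration takes $O(6^Dd)$ arithmetic operations and square roots (Appendix B).

### 4.4 Separation at termination

**Theorem 7.** *Suppose (7) holds. Let $B(a_0,\rho)$ and $B(b_0,\rho)$ be any balls inside the unit ball that capture $T_c$ and $T_d$, respectively, and let $\Delta=\|a_0-b_0\|^2-16\rho^2$. Then*

$$
w^Tz+t\ge\Delta-\varepsilon\ \text{ on }B(a_0,\rho),\qquad
-w^Tz-t\ge\Delta-\varepsilon\ \text{ on }B(b_0,\rho).
$$

*Proof.* Lemma 5(i) provides $x_0\in X$ with $a(x_0)=a_0$, $b(x_0)=b_0$, $R(x_0)=0$ and

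$$
J(x_0)=\|a_0+b_0\|^2+8\rho^2-2\|a_0\|^2-2\|b_0\|^2=8\rho^2-\|a_0-b_0\|^2. \tag{8}
$$

Since $J$ is convex, $L_c\le w^Ta_0+J(x_0)$ and $L_d\le-w^Tb_0+J(x_0)$. By the choice of $t$, both $w^Ta_0+t$ and $-w^Tb_0-t$ are at least

$$
\frac{L_c+L_d}2-J(x_0)\ \ge\ \frac{\|w\|^2}{32}-\varepsilon+\|a_0-b_0\|^2-8\rho^2,
$$

where we used (7). Moving from a center to another point of its ball lowers the margin by at most $\rho\|w\|\le\|w\|^2/32+8\rho^2$. Subtracting this amount gives the claim. ∎

### 4.5 Iteration complexity

**Theorem 8.** *On arbitrary data, Algorithm 1 stops within $2\cdot10^6\cdot486^D/\varepsilon^2$ iterations. Now assume the majority model with $\rho<\bar\sigma/2$ and any $n$, and let $\varepsilon<\Delta$.*

*(a) With the trees of Lemma 4(a), the method is deterministic and takes $\operatorname{poly}(n)\,d/\varepsilon^2$ operations. It gives signed margin at least $\Delta-\varepsilon>0$ to every point of both balls.*

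*(b) Let $0<\delta\le1/3$ and $N=\tau^{-2}\log(1/\delta)$. With random trees of depth $\lceil\log_2N\rceil$, the same margin guarantee holds with probability at least $1-\delta$. The method takes $O(N^9/\varepsilon^2)$ iterations of cost $O(N^3d)$ each, independently of $n$.*

*Proof.* We adapt the standard Frank–Wolfe recursion (see Jaggi, 2013). By Lemma 5(ii), between two points of $X$ each of $a,b,m_c,m_d$ changes by at most $2M$, and each of $Ax_c,Ax_d$ changes by at most $4M$. Along a segment in $X\times X$ parametrized by $\beta\in[0,1]$, the coefficient of $\beta^2$ in $F$ is therefore at most

$$
64M^2+2(16M^2+40\Lambda M^2)\le S:=81\Lambda M^2.
$$

Since $4\|a(x)-b(x')\|^2=\|w\|^2/16$ and $w^T(a(x)-b(x'))=\|w\|^2/8$, we have

$$
F(x,x')+\nabla F(x,x')^T(y-x,\ y'-x')=L_c+L_d-\|w\|^2/16.
$$

Let $\phi_k$ be the value of $F+2\varepsilon$ at iteration $k$. If (7) fails at that iteration, the last two displays give

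$$
\phi_{k+1}\le(1-\beta_k)\phi_k+\beta_k^2S.
$$

Suppose (7) fails at iterations $0,\dots,k-1$, where $k\ge1$. Since $\beta_0=1$, induction yields $\phi_k\le4S/(k+2)$. Lemma 6 gives $\phi_k\ge\varepsilon$. Hence

$$
k+2\le4S/\varepsilon=16\cdot324^2\cdot486^D/\varepsilon^2,
$$

which proves the first claim.

Parts (a) and (b) follow from Lemma 4 and Theorem 7. For (b), take a union bound over the two trees, and use $2^D\le2N$, $486<2^9$ and $6<2^3$. ∎

Apart from a bound on the scale of the clusters, the only geometric information used in (a) is the lower bound $\varepsilon$ on the gap $\Delta$. The single choice $\varepsilon=1/5$ already covers every instance of Section 3.1 with $K<1/2$. Indeed, $K<1/2$ implies $\nu n<\min(j_0,l_0)$ and $\rho<\bar\sigma/5$, so $\Delta>0.21$ after scaling by $1/2$.

Hough and Vavasis propose choosing $\gamma$ from the data. Section 3.3 shows that this alone cannot reach the optimal region. It does so when combined with screening.

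**Corollary 9.** *In the setting of Theorem 8(a), let $\varepsilon\le\Delta/2$. Discard the points whose signed margin under the returned $(w,t)$ is below $\varepsilon$. Apply FISTA to (1) on the remaining points, with $\gamma=2\|(w,t)\|^2/\varepsilon^2$. Then the one-point test is eventually passed, and every iterate that passes it separates all well-classified points.*

*Proof.* By Theorem 8, no well-classified point is discarded. The vector $v=(w,t)/\varepsilon$ has $v^Th_i\ge1$ on all remaining points. Using (3) at the optimum,

$$
\|\tilde w^*\|^2=\sum_ir_i^*\theta_i^*\le\sum_ir_i^*\le v^T\tilde w^*.
$$

Thus $\|\tilde w^*\|\le\|v\|$ and $\sum_ir_i^*\le\|v\|^2=\gamma/2$. Each $r_i^*$ is at most $\gamma/2$, so the test is eventually passed because the FISTA iterates converge to $r^*$. Also, (3) gives $\theta_i^*\ge3/4$ for every $i$, and Theorem 1 applies. ∎

### 4.6 Optimality of the thresholds

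**Theorem 10.** *Consider any procedure, possibly randomized, that receives the labeled data, $\rho$ and $\bar\sigma$.*

*(a) For every ratio $\rho/\bar\sigma\in[1/2,1)$ and every even $n\ge6$, there is an instance of the majority model with one noisy point on which the procedure mislabels a well-classified point with probability at least $1/2$.*

*(b) If one ball may contain exactly half of its class, the same failure probability holds for procedures that return a hyperplane, however small $\rho/\bar\sigma$ is.*

*Proof.* Both examples lie on the real line.

(a) Let $\bar\sigma=2/5$ and $n=2k+2$. The first class has $k$ points at $\bar\sigma$ and one at $0$. The second has $k$ points at $-\bar\sigma$ and one at $0$. These data satisfy the model, with one noisy point, for both

$$
(a_0,b_0)=(\bar\sigma/2,\,-3\bar\sigma/2)\quad\text{and}\quad(a_0,b_0)=(3\bar\sigma/2,\,-\bar\sigma/2).
$$

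The first instance requires a positive label at $0$, and the second requires a negative one. The procedure receives the same input in both, so it fails on one of them with probability at least $1/2$.

(b) The first class has $k$ points at each of $\pm1/2$, and the second has $k$ points at $0$. Both $(a_0,b_0)=(1/2,0)$ and $(a_0,b_0)=(-1/2,0)$ describe these data. No affine function is positive at $\pm1/2$ and negative at $0$, so the same argument applies. ∎

Up to translation and scaling, the instances in (a) also belong to the model of Section 3.1. The lower bound treats the position of the clusters as unknown. Some such convention is necessary, since a procedure given the normalized coordinates of Section 3.1 could simply return the normal $e_1$ with intercept zero.

## 5 Conclusion

The one-point test for the perturbed SVM is valid for every sample size, under a condition that is asymptotically sharp for that formulation. The two-cluster task itself is solvable in a much larger region. A first-order method with a computable stopping condition succeeds whenever $\rho<\bar\sigma/2$ and each cluster holds a majority of its class, and neither condition can be relaxed.

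Algorithm 1 is a theoretical construction. Its proved constants and exponents are far too large for practical use, and we have not tested it numerically. It remains open whether a deterministic method can reach the same thresholds in nearly linear time.

## Appendix A. An example of incorrect termination

*Proof of Proposition 3.* Choose a unit vector $u\in\mathbb R^2$ with $u^Te_1=\rho$, and put $p=e_1-\rho u$. Then $p\perp u$ and $\|p\|^2=1-\rho^2$. Let $n=2m$, where $m$ is large and $\nu m$ is an integer. The first class consists of:

- one point at $p$;
- $(1-\nu)m-1$ points at $p+2\rho u$;
- $\nu m$ noisy points at $-p+\eta u$, where $|\eta|\le2\rho$ is chosen below.

The second class is the negative of the first. The first two groups lie in $B(e_1,\rho)$. The noisy points have squared norm at most $1+3\rho^2\le(1+\rho)^2$. The data therefore satisfy the model.

In each class, set $\alpha_i=1$ on the first and third groups. On the second group set

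$$
\alpha_i=\alpha_0:=\frac{\nu m-1}{(1-\nu)m-1}\in(0,1).
$$

The intercept terms and the components along $p$ cancel. Hence $t=0$ and $w=s(\eta)u$, where

$$
s(\eta)=\Gamma\big(2\rho(\nu-1/m)+\nu\eta\big).
$$

Let $s_0=(1-\alpha_0/2)/(2\rho)$ and $\eta_0=1/(2s_0)\le2\rho$. We have $s(-2\rho)<0$. For large $m$,

$$
4\rho^2s_0\,s(\eta_0)=6\Gamma\rho^2\nu\Big(1-\frac{\alpha_0}3\Big)-O(1/m)>\Big(1-\frac{\alpha_0}2\Big)^2=4\rho^2s_0^2.
$$

So some $\eta\in[-2\rho,\eta_0]$ has $s(\eta)=s_0$. For this $\eta$, the three groups have margins $0$, $1-\alpha_0/2$ and $s_0\eta\le1/2$. Thus (2) holds with $q=0$, and $r^*=\gamma\alpha$. The step from $y=r^*$ returns $r^*$, which passes the test because $\alpha_0<1$. The well-classified point $p$ has margin zero. ∎

## Appendix B. Additional proofs for the majority model

*Proof of Lemma 4.* (a) We use Theorem 1 of Kozachinskiy and Podolskii (2020): the majority of an odd number $m$ of bits has a formula of depth $O(\log m)$ that consists only of variables and three-input majority gates, and this formula is computable in time polynomial in $m$.

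If the class has even size, delete one point; a strict majority remains a strict majority. Label each variable by its point. To obtain a complete tree of any larger depth, repeatedly replace a leaf by a gate on three copies of that leaf.

(b) This is an amplification argument in the style of Valiant (1984). Let $(1+u_k)/2$ be the probability that the ball captures a random tree of depth $k$. Then $u_0\ge\tau$ and $u_{k+1}=(3u_k-u_k^3)/2\in[0,1]$. It follows that

$$
1-u_{k+1}^2=(1-u_k^2)^2(1-u_k^2/4)\le(1-u_k^2)^2.
$$

The failure probability is therefore

$$
\frac{1-u_D}2\le\frac{1-u_D^2}2\le\frac12\exp(-\tau^22^D)\le\frac\delta2.\qquad∎
$$

**Cost of an iteration.** The maps $P$ and $A$ and their transposes can be applied in one pass through the recursion, which has $O(6^D)$ nodes of dimension $d+2$. This gives $J$ and $\nabla J$ in $O(6^Dd)$ operations.

The linear problems in step 2 split over the factors $E(c)$. The minimum of a linear function with coefficients $(g_0,g,g_1)$ over $E(c)$ is the smaller of $0$ and its minimum on the slice $m=1$. On that slice, write $s=\varrho^2/2-\|c\|^2$ with $0\le\varrho\le\sqrt{2+2\|c\|^2}$. The constraint on $a$ becomes $\|a-2c\|\le\varrho$. A best choice is $a=2c-\varrho g/\|g\|$, or $a=2c$ if $g=0$. What remains is to minimize a quadratic in $\varrho$ over an interval. Each factor thus costs $O(d)$ operations.
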